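# On monotonic multidimensional item response models – a one hyperplane proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of Antal's theorem that a monotonic multidimensional item response model is a trivial extension of a unidimensional one. A single hyperplane is found at a single point, and it determines the direction of monotonicity on every line that crosses it. The argument is the same in all dimensions, applies to all continuous response functions, and quotes nothing from the theory of convex sets.

**AMS 2000 subject classifications:** Primary 62H05; secondary 26B25, 62P25.

**Keywords and phrases:** item response theory, monotonicity on lines, quasi-affine functions.

## 1. Introduction

In multidimensional item response theory (MIRT) the probability of answering an item correctly is a function $f$ on a vector space of abilities. Antal [1] required $f$ to be monotonic on every line and showed that it then depends on only one linear combination of the abilities. His proof constructs a hyperplane of constancy through each point and then shows that these hyperplanes are parallel.

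The statement is also known in generalized convexity, where functions monotonic on lines are called *quasi-affine* or *quasilinear* (see [3; 4; 5] for this class). For continuous functions it is Exercise 3.46 of [2]. The standard solution, which is the simplest earlier proof known to us, uses the separating hyperplane theorem to identify every proper sublevel set as a half-space, and then compares these half-spaces.

Both proofs build a family of hyperplanes and then align its members. The point of this note is that one hyperplane is enough. Suppose that the values of $f$ on one side of some hyperplane are smaller than its values on the other side. A line that is not parallel to the hyperplane visits both sides, so we know which way $f$ is monotonic along the *whole* of that line. This orders the values of $f$ everywhere.

Section 2 records the one dimensional fact that we use. Section 3 gives the definitions and the proof, and ends by comparing the proof with the earlier ones.

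## 2. Unidimensional Item Response Theory

A function $h:\mathbb R\to\mathbb R$ is *monotonic* if it is nondecreasing or nonincreasing. A *unidimensional IRT model* is a monotonic function $\mathbb R\to[0,1]$ whose graph is a smooth curve. The usual example is the logistic function $\sigma(t)=1/(1+e^{-t})$.

We shall use the fact that one strict inequality settles the direction of a monotonic function $h$:

$$h(s)<h(t)\ \text{ for some } s<t\quad\Longrightarrow\quad h\text{ is nondecreasing.}\tag{1}$$

## 3. Multidimensional Item Response Theory

### 3.1. Definition of MIRT

Let $V$ be a real vector space of finite dimension $D\ge1$, and let $V^*$ be its dual. A function $f:V\to\mathbb R$ is *monotonic on lines* if $t\mapsto f(w+tv)$ is monotonic for all $v,w\in V$. The following restates Definition 1 of [1]. As usual, submanifolds have no boundary.

**Definition 1** *A* MIRT model *is a function $f:V\to[0,1]$ that is monotonic on lines and whose graph $M$ is a smooth $D$ dimensional submanifold of $V\times\mathbb R$. The graph is called the* item response hypersurface (IRHS).

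The conclusion we want is equation (17) of [1].

**Definition 2** *A MIRT model $f$ is a* trivial extension *of a unidimensional IRT model if there is a linear hyperplane $H\subset V$ such that, for every $u\notin H$, the function $f_u(\mu)=f(\mu u)$ is a unidimensional IRT model and*

$$f(\mu u+v)=f_u(\mu)\qquad(\mu\in\mathbb R,\ v\in H).\tag{2}$$

### 3.2. Properties of IRHS

The proof rests on one lemma, which turns information near a point into information on all of $V$.

**Lemma 1** *Let $f:V\to\mathbb R$ be continuous and monotonic on lines. Suppose that a point $p\in V$ and a nonzero $a\in V^*$ satisfy*

$$a(v)>0\quad\Longrightarrow\quad f(p-\varepsilon v)<f(p)\ \text{ for all sufficiently small }\varepsilon>0.\tag{3}$$

*Then $f=g\circ a$ for a continuous nondecreasing $g:\mathbb R\to\mathbb R$.*

*Proof:* After a translation we may assume $p=0$. If $a(v)>0$, then $t\mapsto f(tv)$ is nondecreasing by (3) and (1), so that

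$$f(-v)<f(0)\le f(v).\tag{4}$$

Let $a(x)<a(y)$ and put $z_t=x+t(y-x)$. For large $T$ we have $a(z_{-T})<0<a(z_T)$, so (4) gives $f(z_{-T})<f(0)\le f(z_T)$. By (1) the function $t\mapsto f(z_t)$ is nondecreasing. In particular $f(x)\le f(y)$.

Now fix $u$ with $a(u)=1$. If $a(x)=a(y)$, we have just shown that $f(y-\varepsilon u)\le f(x)\le f(y+\varepsilon u)$ for all $\varepsilon>0$, so $f(x)=f(y)$ by continuity. Taking $y=a(x)u$, we see that $g(t)=f(tu)$ is the required function. ∎

#### 3.2.1. Differentiable Case

If $f$ is differentiable and not constant, let $p$ be any point with $df_p\neq0$, and put $a=df_p$. Then (3) holds by the definition of the derivative, and Lemma 1 gives $f=g\circ a$. For smooth response functions, which is how Definition 1 is read in [1, Section 3.3], this is the entire proof of the main theorem.

#### 3.2.2. Continuous Case

Taken literally, Definition 1 also admits functions such as $\sigma(\sqrt[3]{t})$, whose graph is smooth but has a vertical tangent. To include them, we differentiate a squared distance instead of $f$.

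**Theorem 1** *If $f:V\to\mathbb R$ is continuous and monotonic on lines, then $f=g\circ a$ for a nonzero $a\in V^*$ and a continuous nondecreasing $g:\mathbb R\to\mathbb R$.*

*Proof:* The constant case is clear. Otherwise choose a point $q$ and a value $c$ of $f$ with $f(q)<c$. Fix a scalar product on $V$, let $p$ be a point of the nonempty closed set $\{f\ge c\}$ nearest to $q$, and put $a=\langle p-q\mid\cdot\,\rangle\ne0$. If $a(v)>0$ and $\varepsilon>0$ is small, then

$$|p-\varepsilon v-q|^2=|p-q|^2-2\varepsilon a(v)+\varepsilon^2|v|^2<|p-q|^2 .$$

Hence $f(p-\varepsilon v)<c\le f(p)$, and Lemma 1 applies. ∎

#### 3.2.3. Return to the Hypersurface

It remains to put Theorem 1 in the language of Definition 1. Continuity of $f$ is taken for granted in [1] and assumed in [2]. It is an instance of invariance of domain, but for completeness we check it directly.

**Lemma 2** *Every MIRT model is continuous.*

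*Proof:* Identify $V$ with $\mathbb R^D$ and fix $(x_0,t_0)\in M$. By the implicit function theorem, $M$ is described near this point by giving one of the $D+1$ coordinates as a smooth function $\varphi$ of the others. If that coordinate is the last one, then $f=\varphi$ near $x_0$.

Otherwise call that coordinate $s$ and write $x=(s,y)$. Then $\varphi(y_0,t_0)=s_0$ and $f(\varphi(y,t),y)=t$ for $(y,t)$ near $(y_0,t_0)$. Thus $\varphi(y_0,\cdot)$ is injective near $t_0$, hence strictly monotonic there. For each small $\varepsilon>0$, the number $s$ therefore lies strictly between $\varphi(y,t_0-\varepsilon)$ and $\varphi(y,t_0+\varepsilon)$ when $(s,y)=x_0$, and so also when $(s,y)$ is close to $x_0$. For such points the intermediate value theorem gives $s=\varphi(y,t)$ with $|t-t_0|<\varepsilon$. That is, $|f(s,y)-f(x_0)|<\varepsilon$. ∎

We can now state the main theorem of [1].

**Theorem 2 (Antal)** *In every dimension, each MIRT model is a trivial extension of a unidimensional IRT model.*

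*Proof:* By Lemma 2 and Theorem 1 we have $f=g\circ a$, so (2) holds with $H=\ker a$. The function $f_u$ is monotonic by Definition 1. Its graph is the zero fiber of the map $M\to H$, $(\mu u+v,t)\mapsto v$. This map is a submersion because $M$ is invariant under translations by $H$, so the fiber is a smooth curve. ∎

### 3.3. Comparison with Earlier Proofs

The proof in [1] studies, at every point, the set of directions in which $f$ increases. It extracts a constant hyperplane from the boundary of this set, using the assertion that the boundary is locally a submanifold, and then proves parallelism (Lemmas 1–5 there). We also work with directions of increase, but only at one point, chosen so that they can be read off at once. The constant hyperplanes $w+H$ come out as a consequence. For nonconstant $f$ there are no others, since the proof of Lemma 1 shows that $f$ varies on every line not parallel to $H$.

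The standard convexity proof has four steps:

1. Each sublevel set and its complement are convex.
2. By the separation theorem, each nonempty proper sublevel set is a closed half-space.
3. Nested half-spaces have a common normal.
4. The function $g$ is recovered from this family of half-spaces.

The present proof needs no convex sets, no separation theorem and no comparison of normals, because a second hyperplane never appears. Its only separation statement is (4), which is a one line consequence of monotonicity. The crossing argument in Lemma 1 does the rest.

Our two ways of choosing $a$ are classical. The gradient is the normal used in the first order condition for quasiconvexity [2, Section 3.4.3], and the nearest point is the opening move in the usual proof of the separation theorem [2, Section 2.5.1]. What this note adds is Lemma 1, which shows that either choice, made once, already yields the whole classification.

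*Note:* Lemma 1 uses full lines to cross the hyperplane, and continuity to treat the case $a(x)=a(y)$. Neither can be dropped. On the half-plane $\theta_1>0$ the function $\sigma(\theta_2/\theta_1)$ is monotonic on segments, yet its level sets are nonparallel rays. On $\mathbb R^2$, the function equal to $0$, $\sigma(\theta_2)$ or $1$ according as $\theta_1$ is negative, zero or positive is monotonic on lines, yet it is not a function of one linear form.

## 4. Conclusion

The classification of monotonic MIRT models comes down to the fact that a line either is parallel to a given hyperplane or crosses it. For a differentiable model the proof uses neither coordinates nor a scalar product, and it identifies the discrimination of the item, up to a positive factor, as any nonzero differential of the response function. For a merely continuous response function one nearest point serves the same purpose.
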